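# The Critical Learning Rate for Training Deep Single ReLU Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

To understand how far beyond the edge of stability a nonlinear network can still learn, we study gradient descent on a single ReLU neuron of any depth $L\ge2$, with spherically symmetric data and the square loss. Let $K$ be the learning rate divided by the stability threshold of the flattest global minimum. We determine a critical value $K_L^*>1$ such that gradient descent recovers the target direction from all small admissible initializations if and only if $K<K_L^*$. We have $K_2^*=\frac{3\sqrt3}{2}-1\approx1.598$ and $K_L^*\sim\log L$, whereas the previous guarantee beyond the edge of stability covered two layers and $K\le1.1$. Below $K_L^*$ the angle converges exponentially fast, even when the magnitude never settles on a periodic orbit. The loss tends to zero when $K\le1$, and almost never otherwise. Above $K_L^*$, a randomly initialized neuron of depth at least three dies with probability tending to one as the initialization scale tends to zero.

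## 1 Introduction

Neural networks are often trained with learning rates for which the loss does not decrease monotonically (Cohen et al. 2021). General accounts of this *edge of stability* are mostly local (Damian, Nichani, and Lee 2023; Gan 2026). To follow whole trajectories, researchers have turned to scalar and matrix factorization (Wang et al. 2022; Zhu et al. 2023; Kreisler et al. 2023; Liang and Montúfar 2025), quadratic regression (Chen et al. 2024), and small ReLU classifiers (Ahn et al. 2023; Nguyen et al. 2026). These works show that large steps can balance the layers and produce periodic or chaotic motion.

A separate line of work asks how a ReLU neuron finds an unknown direction. For spherically symmetric data, the angle to the target decreases along gradient flow (Yehudai and Shamir 2020). Lee, Sim, and Ye (2022) derived coupled equations for the magnitude and the angle at every depth. These arguments need small steps. With large steps the weight vector overshoots the target, and the angle can grow.

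The closest work to ours is Chen and Bruna (2023). They considered a two-layer ReLU neuron with a balanced initialization of size at most $0.1$ and an initial angle of at most $\pi/2$. For $1<K\le1.1$, they proved that the component orthogonal to the target decays geometrically, and they identified the limiting orbit of period two. This leaves a basic question open: *what is the largest learning rate at which the direction is still learned?* In particular, it was not known whether alignment survives once the oscillation becomes irregular, or how depth changes the answer.

We answer this question at every depth, for small initializations. Our contributions are as follows.

- We define a critical value $K_L^*$ and prove that for every $K<K_L^*$ the angle tends to zero exponentially fast. The initialization need not be balanced, and every initial angle below $\pi$ is allowed.
- We describe the magnitude in this range. The loss tends to zero for $K\le1$. For $K>1$, almost every trajectory becomes balanced and asymptotically follows a one-dimensional map. For two layers, we prove convergence to the period-two orbit on its entire stability range $1<K\le\sqrt5-1$.
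- We show that $K_L^*$ is exact. Learning fails from arbitrarily small initializations whenever $K\ge K_L^*$. For $L\ge3$ and $K>K_L^*$, it fails with probability tending to one.

## 2 Preliminaries

**Notation.** We write $\sigma(x)=\max\{x,0\}$ and $\|\cdot\|$ for the Euclidean norm. A superscript $+$ denotes the value after one step. For a map $F$, the symbol $F^n$ is its $n$-th iterate. The positive constants $c,C$ may change from line to line.

**Data distribution.** The input $\mathbf x\in\mathbb R^d$, $d\ge2$, is spherically symmetric with $\mathbb E[\mathbf x\mathbf x^\top]=m_2\mathbf I$ and $0<m_2<\infty$. For unit vectors $\mathbf u,\mathbf v$ at angle $\theta$, and with $\varphi=\pi-\theta$,

$$\mathbb E[\sigma(\mathbf u^\top\mathbf x)\sigma(\mathbf v^\top\mathbf x)]=\frac{m_2}{2}h(\theta),\qquad h(\theta)=\frac{\sin\theta+\varphi\cos\theta}{\pi}.$$

For Gaussian inputs this is due to Cho and Saul (2009), and the general case follows by homogeneity. We put $g(\theta)=-h'(\theta)=\varphi\sin\theta/\pi$. The function $h$ decreases from $1$ to $0$, and $h(\theta)\ge\cos\theta$.

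**Training detail.** The label is $\sigma(\mathbf w^{*\top}\mathbf x)$. After rescaling the weights and the learning rate, we may take $\|\mathbf w^*\|=1$. An *$L$-layer single ReLU neuron* has parameters $\Theta=(\mathbf w,v_1,\dots,v_{L-1})$ and output

$$f_\Theta(\mathbf x)=v_{L-1}\sigma(\cdots\sigma(v_1\sigma(\mathbf w^\top\mathbf x))\cdots).$$

For $L=2$ this means $v_1\sigma(\mathbf w^\top\mathbf x)$. Let $\mathcal C=\{\mathbf w\ne\mathbf 0,\ v_j>0\text{ for all }j\}$, and let $\theta$ be the angle between $\mathbf w$ and $\mathbf w^*$. On $\mathcal C$ we use the notation

$$r=r_0=\|\mathbf w\|,\quad r_j=v_j,\quad M=\max_j r_j,\quad V=\prod_{j\ge1}v_j,\quad P=rV,\quad y=r\sin\theta .$$

The population loss $\frac12\mathbb E[(f_\Theta(\mathbf x)-\sigma(\mathbf w^{*\top}\mathbf x))^2]$ then equals $\frac{m_2}{2}\ell$, where

$$\ell=\tfrac12P^2-VH(\mathbf w)+\tfrac12,\qquad H(\mathbf w)=r\,h(\theta).\tag{1}$$

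The function $H$ is convex, being a nonnegative mixture of ReLUs. Let $\hat{\mathbf w}=\mathbf w/r$, and let $\hat{\mathbf w}_\perp$ be its component orthogonal to $\mathbf w^*$. Then

$$\pi\nabla H=\varphi\,\mathbf w^*+\sin\theta\,\hat{\mathbf w}=(\varphi+\sin\theta\cos\theta)\,\mathbf w^*+\|\hat{\mathbf w}_\perp\|\,\hat{\mathbf w}_\perp.\tag{2}$$

Hence $\|\nabla H\|\le1$, the loss is $C^2$ on $\mathcal C$, and $\nabla^2H=0$ when $\theta\in\{0,\pi\}$.

**Gradient method.** With learning rate $\eta$ and $a=\eta m_2/2$, gradient descent on $\mathcal C$ is the map $G(\Theta)=\Theta-a\nabla\ell(\Theta)$. The *admissible initializations of scale $\varepsilon$* are

$$\mathcal U_\varepsilon=\{\Theta\in\mathcal C:\ \theta<\pi,\ M\le\varepsilon\}.$$

The global minima are the points of $\mathcal C$ with $\theta=0$ and $P=1$. There $\ell$ has the same Hessian as $\frac12\|V\mathbf w-\mathbf w^*\|^2$. Its largest eigenvalue is $\sum_jr_j^{-2}\ge L$, with equality when all $r_j=1$. We therefore measure the learning rate by

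$$K=aL/2 .$$

For $K>1$, every global minimum is linearly unstable.

## 3 Dynamics below the critical learning rate

### 3.1 Warm up: aligned and balanced neurons

Let $\Gamma(s)=(s\mathbf w^*,s,\dots,s)$. For $s>0$, equations (1) and (2) give $G(\Gamma(s))=\Gamma(F(s))$, where

$$F(s)=s+as^{L-1}(1-s^L).$$

For $L=2$ this is the cubic map studied by Chen and Bruna (2023). By Descartes' rule of signs, $F$ has one positive zero $z>1$ and one positive critical point $s_c$, which is a maximum. Moreover $F(s)>s$ on $(0,1)$, $F(s)<s$ for $s>1$, and $F'(1)=1-2K$.

Let $F_{\max}=\max_{[0,1]}F$. Then $F$ maps $(0,z)$ into itself exactly when $F_{\max}<z$. As $a$ grows, $F_{\max}$ is nondecreasing and unbounded, while $z$ decreases strictly from $\infty$ to $1$. We define **$K_L^*$ as the unique value of $K$ at which $F_{\max}=z$.**

Call a compact interval $I\subset(0,z)$ *trapping* if $F(I)\subset\operatorname{int}I$ and, when $L=2$, also $I\subset(0,\sqrt2)$.

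**Proposition 3.1.**

1. If $F$ has a positive orbit of period two, then $K>1$.
2. $K_L^*>1$ for all $L$. Moreover $K_2^*=\frac{3\sqrt3}{2}-1$, and $K_L^*=(1+o(1))\log L$ as $L\to\infty$.
3. If $K<K_L^*$, every compact subset of $(0,1]$ lies in a trapping interval.

Numerically, $K_3^*\approx1.83$ and $K_4^*\approx1.99$. Proofs omitted from this section are in Appendix B.

### 3.2 Angle of multi-layer single ReLU neurons

Away from $\Gamma$ the magnitudes and the angle interact. The following is a discrete, unbalanced counterpart of the gradient flow equations of Lee, Sim, and Ye (2022).

**Proposition 3.2 (The dynamical system).** Let $\Theta\in\mathcal C$, $e=h(\theta)-P$, and $\tilde r_j=r_j+aeP/r_j$. Then

$$\mathbf w^+=\lambda\mathbf w+\mu\mathbf w^*,\qquad\lambda=1-aV^2+\frac{aV\sin\theta}{\pi r},\qquad\mu=\frac{aV\varphi}{\pi},\tag{3}$$

so $y^+=|\lambda|y$. The component of $\mathbf w^+$ along $\hat{\mathbf w}$ is $\tilde r_0$, and its component orthogonal to $\hat{\mathbf w}$ has length $\tau=aVg(\theta)$. For $j\ge1$ we have $v_j^+=\tilde r_j$. Finally, for $i\ne j$,

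$$\tilde r_i\pm\tilde r_j=(1\pm E_{ij})(r_i\pm r_j),\qquad E_{ij}=\frac{aeP}{r_ir_j}.\tag{4}$$

*Proof.* By (1), $\nabla_{\mathbf w}\ell=V^2\mathbf w-V\nabla H$ and $\partial_{v_j}\ell=-eP/v_j$. Substitute (2). Equation (4) follows from the definition of $\tilde r_j$. ∎

Our main result is that the condition $F_{\max}<z$, which concerns only aligned and balanced neurons, guarantees alignment from every small admissible initialization.

**Theorem 3.3 (Convergence of the angle).** Let $L\ge2$ and $0<K<K_L^*$. There are $\varepsilon,C>0$ and $\rho\in(0,1)$, depending only on $L$ and $K$, with the following property. From every initialization in $\mathcal U_\varepsilon$, gradient descent stays in a bounded subset of $\mathcal C$. The angle is nonincreasing up to a finite time $t_2$, and

$$\theta(t)\le C\rho^{\,t-t_2}\qquad\text{for all }t\ge t_2 .$$

The proof has three parts. First, a small neuron cannot grow much without rotating, so it is close to $\Gamma$ when it reaches constant size.

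**Lemma 3.4.** Let $a>0$, with $a<2$ if $L=2$, and let $\gamma\in(0,\frac14]$. There is $C_\gamma$, depending only on $a$ and $\gamma$, such that the following holds. Let $0<R\le\min\{\frac12,\frac1{1+a}\}$, $C_\gamma\varepsilon\le R$, and $\Theta(0)\in\mathcal U_\varepsilon$. Put

$$t_1=\min\{t:\theta(t)<\gamma\},\qquad t_2=\min\{t:M(t)>R\}.$$

Then $t_1<t_2<\infty$. Up to time $t_2$, the iterates lie in $\mathcal C$, $M\le1$, and $\theta$ is nonincreasing. Moreover,

$$M(t)\le C_\gamma\varepsilon\quad(t\le t_1),\qquad|r_i(t)-r_j(t)|\le C_\gamma\varepsilon+\gamma^2M(t)\quad(t_1\le t\le t_2).$$

Second, near $\Gamma(s)$ the orthogonal component $y$ is multiplied by approximately $|1-q(s)|$, where $q(s)=as^{2L-2}$. This factor can exceed one. In general, an invariant line can lose transverse stability while the motion along it stays bounded (Ashwin, Buescu, and Stewart 1996). The next lemma shows that this does not happen for any $K<K_L^*$.

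**Lemma 3.5.** Let $K<K_L^*$ and let $I$ be trapping. There are a continuous $\psi:I\to(0,\infty)$ and $\rho_0<1$ such that

$$|1-q(s)|\,\psi(F(s))\le\rho_0\,\psi(s)\qquad\text{for all }s\in I.$$

If $L\ge3$, then also $|F(s)/s-1|<1$ on $I$.

Third, we control the imbalance between the layers, which is needed to turn this linear estimate into a statement for all time. Define the tube

$$\mathcal N_\zeta=\Big\{\Theta\in\mathcal C:\ v_1\in I,\ \theta<\tfrac\pi2,\ y+\max_{i,j}|r_i-r_j|\le\zeta\Big\}.$$

**Proposition 3.6.** Let $K<K_L^*$ and let $I$ be trapping. For every small $\zeta>0$ there is $\zeta_0>0$ such that each trajectory starting in $\mathcal N_{\zeta_0}$ stays in $\mathcal N_\zeta$ and satisfies $y(t)\le C\rho^ty(0)$, with $\rho<1$. Furthermore, the trajectory converges to a global minimum, or $r_i(t)-r_j(t)\to0$ for all $i,j$.

*Proof of Theorem 3.3.* Lemma 3.4 applies because $K_2^*<2$. Fix $R$ as in that lemma and a trapping interval $I\supset[R/2,1]$. Take $\zeta$ and $\zeta_0$ from Proposition 3.6. Choose $\gamma$, and then $\varepsilon$, so that $\gamma+\gamma^2+C_\gamma\varepsilon\le\min\{\zeta_0,R/2\}$. Then $\Theta(t_2)\in\mathcal N_{\zeta_0}$. Proposition 3.6 gives the claim, since $r$ is bounded below on $\mathcal N_\zeta$. The recursion for $(r_0,\dots,r_{L-1},\theta)$ does not involve $d$, so neither do the constants. ∎

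### 3.3 Magnitude of multi-layer single ReLU neurons

Unlike the angle, the magnitude changes its behavior as $K$ moves through $(0,K_L^*)$.

**Theorem 3.7.** Let $0<K<K_L^*$, and let $\varepsilon$ be small enough in terms of $L$ and $K$.

1. If $K\le1$, gradient descent converges to a global minimum from every point of $\mathcal U_\varepsilon$. If $K<1$, the loss converges geometrically.
2. If $K>1$, then for almost every point of $\mathcal U_\varepsilon$ the loss does not tend to zero. The limit set of the trajectory is $\Gamma(\Omega)$ for a compact $\Omega\subset(0,z)$ with $F(\Omega)=\Omega$.
3. If $L=2$ and $1<K\le\sqrt5-1$, almost every trajectory from $\mathcal U_\varepsilon$ converges to the period-two orbit $\{\Gamma(s_-),\Gamma(s_+)\}$, where
$$s_\pm=\tfrac12\Big(\sqrt{1+3/K}\pm\sqrt{1-1/K}\Big).$$
For $K>\sqrt5-1$ this orbit is unstable.
4. For every $L$ there is a $K\in(1,K_L^*)$ at which almost no trajectory from $\mathcal U_\varepsilon$ converges to a periodic orbit.

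At the learning rate in part 4, the neuron learns the direction exponentially fast although its weights never become periodic.

## 4 Collapse above the critical learning rate

We now show that the range in Theorem 3.3 cannot be enlarged. We say that the neuron *dies* if gradient descent reaches a fixed point at which $f_\Theta\equiv0$.

**Theorem 4.1.**

1. Let $L\ge2$ and $K\ge K_L^*$. Every $\mathcal U_\varepsilon$ contains an initialization from which the neuron dies.
2. Let $L\ge3$ and $K>K_L^*$. Let $\xi$ be a random point of $\mathcal C$ with any density, and set $\Theta(0)=\varepsilon\xi$. The probability that the neuron dies tends to one as $\varepsilon\to0$.

*Proof of part 1.* Choose $x_0\in(0,1)$ with $F(x_0)=z$, and then $x_{n+1}\in(0,x_n)$ with $F(x_{n+1})=x_n$. The limit of $x_n$ is a fixed point in $[0,1)$, so it is $0$. From $\Gamma(x_n)$, gradient descent reaches the origin in $n+2$ steps. The gradient vanishes there. ∎

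Part 2 is proved in Appendix C. The points of $\Gamma$ that survive form a null set, but the trajectory is also concentrated near $\Gamma$ and could in principle follow that set. We exclude this by a volume estimate, which shows that the position at which the trajectory arrives has a density bounded uniformly in $\varepsilon$.

## 5 Conclusion

A single ReLU neuron trained from a small initialization has two exact thresholds for the learning rate. The first, $K=1$, decides whether the loss converges to zero. The second, $K=K_L^*$, decides whether the direction is always learned. Their ratio is about $1.598$ for two layers and grows logarithmically with depth.

**Limitation and future work.** Our initialization scale comes from compactness arguments and is not explicit, so we do not recover the numerical value $0.1$ that Chen and Bruna (2023) obtain for $K\le1.1$. For two layers, a negative output weight does not switch off the gradient, and we do not describe typical trajectories above $K_2^*$. Finite samples, anisotropic data, and wider networks remain to be studied.

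## Appendix A. Tools from dynamical systems

The Schwarzian derivative of a map $\phi$ is $S\phi=(\log|\phi'|)''-\frac12((\log|\phi'|)')^2$. Its negativity away from critical points is preserved under composition. We use three classical facts about $C^3$ maps with negative Schwarzian (Singer 1978; Allwright 1978; de Melo and van Strien 1993).

- **(S1)** For a self-map of a compact interval, every periodic orbit whose multiplier has modulus at most one attracts a critical point or an endpoint.
- **(S2)** Suppose such a self-map has exactly one critical point, an extremum, and exactly one fixed point, which is interior and has multiplier in $[-1,1)$. Then the fixed point is globally asymptotically stable.
- **(S3)** Suppose $\phi$ is a diffeomorphism onto a bounded open interval $T$, and $J\subset T$ is a compact interval. Then $|\phi'|$ varies on $\phi^{-1}(J)$ by a factor depending only on $J$ and $T$.

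**Lemma A.1.** For every $a>0$, the map $F$ has negative Schwarzian on $(0,z)$ in the coordinate $u=s^k$, where $k=\max\{1,L-2\}$.

*Proof.* It suffices to show that the logarithm of the absolute derivative has negative second derivative. For $L=2$ this holds because $F'$ is a product of two real linear factors.

For $L\ge3$, the map becomes $u\mapsto uB(u)^k$, where $B=1+au-au^\nu$ and $\nu=2+2/k$. It is $C^3$ on $[0,z^k]$. Its derivative is $B^{k-1}N$, where

$$N=1+Y-X,\qquad Y=(k+1)au,\qquad X=(1+k\nu)au^\nu.$$

Both $B$ and $N$ have negative second derivative, so the same is true of their logarithms wherever they are positive. Where $N<0$, we have $X>Y$, and since $\nu>2$,

$$u^2(N'^2-NN'')=\nu X^2+\nu(\nu-3)XY+Y^2+\nu(\nu-1)X>\nu X(X-Y)>0 .$$

Thus $(\log|N|)''<0$ there as well. ∎

The next lemma is a standard avoidance argument (cf. Ahn, Zhang, and Sra 2022). We include the proof because $G$ is not known to be invertible.

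**Lemma A.2.** Let $\mathcal S$ be a set of periodic orbits of $G$ in $\mathcal C$, each having a multiplier of modulus greater than one. The initializations whose trajectories stay in $\mathcal C$ and converge to an orbit in $\mathcal S$ form a null set.

*Proof.* The map $G$ is analytic on $\mathcal C^\circ=\mathcal C\cap\{0<\theta<\pi\}$. At $(-s\mathbf w^*,s,\dots,s)$ the function $H$ and its first two derivatives vanish, so $\det DG\to1$ there as $s\to0$. These points lie in the closure of each component of $\mathcal C^\circ$. Hence $\det DG\ne0$ almost everywhere, and preimages of null sets are null.

Let $\Theta^*$ lie on an orbit in $\mathcal S$ of period $n$. Split the space into the unstable and center-stable subspaces of $A=DG^n(\Theta^*)$. For some $c>0$, there are norms in which $A$ expands the first by at least $1+4c$ and the second by at most $1+c$. Use the maximum of these two norms, and choose a ball around $\Theta^*$ on which $\|DG^n-A\|\le c$.

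Suppose two points of the ball have difference $\delta$ with $\|\delta_u\|\ge\|\delta_{cs}\|$. The difference of their images under $G^n$ satisfies the same inequality, and its unstable part is at least $1+3c$ times larger. So each translate of the unstable subspace contains at most one point whose $G^n$-orbit stays in the ball. By Fubini's theorem, such points form a null set. Cover the points of the orbits in $\mathcal S$ by countably many such balls and take preimages. ∎

## Appendix B. Proofs for Section 3

### Proof of Proposition 3.1

*Part 1.* A positive orbit of period two consists of points $u<1<v$. With $m=L-1$, they satisfy

$$v-u=au^m(1-u^L)=av^m(v^L-1).\tag{5}$$

The second equality and Chebyshev's sum inequality give

$$u^m+v^m=u^{m+L}+v^{m+L}>\tfrac12(u^m+v^m)(u^L+v^L),$$

so $uv<1$. Equation (5) also gives $a(v^L-u^L)=(v-u)(u^{-m}+v^{-m})$. By convexity of $s^m$, we have $v^L-u^L\le\frac L2(v-u)(u^m+v^m)$. Hence $K\ge(uv)^{-m}>1$.

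*Part 2.* At $K=K_L^*$, let $x\in(0,1)$ satisfy $F(x)=z$. Then $F^2(x)=0<x$, while $F^2(s)>s$ for small $s>0$. So $F$ has a positive orbit of period two, and $K_L^*>1$.

For $L=2$ we have $a=K$, $s_c=z/\sqrt3$, and $F(s_c)=\frac23(1+a)s_c$. Thus $F(s_c)<z$ exactly when $K<\frac{3\sqrt3}2-1$.

For the asymptotics, put $p=s^L$, $Z=z^L$, and $\beta=1-2/L$. Then

$$F(s)^L=p\,(1+E(p))^L,\qquad E(p)=ap^\beta(1-p),\qquad a=\frac{Z^{-\beta}}{Z-1}.\tag{6}$$

Take $K=b\log L$ with $b>0$ fixed. The last identity gives $\log Z=(\frac12+o(1))\log L$. The first gives $\log F_{\max}^L=(\frac b2+o(1))\log L$, where the upper bound uses $\max_p p^\beta(1-p)\to\frac14$ and the lower bound uses $p=\frac12$. The transition is therefore at $b=1$.

*Part 3.* Choose $\alpha_1\in(F_{\max},z)$. For $L=2$ we can take $\alpha_1<\sqrt2$, because $F_{\max}$ is at most its value $\sqrt{1+1/K_2^*}$ at the critical rate. Then $[\alpha_0,\alpha_1]$ is trapping for every $0<\alpha_0<\min_{[1,\alpha_1]}F$. ∎

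### Proof of Lemma 3.4

*One step.* Suppose $\Theta\in\mathcal C$, $\theta<\pi$, and $M\le R$. Since $a(P/r_j)^2\le aR^2\le\frac12$, we have $\tilde r_j\ge r_j/2$, $\lambda\ge\frac12$, and $\mu>0$. So $\Theta^+\in\mathcal C$, and $\mathbf w^+$ is a positive combination of $\mathbf w$ and $\mathbf w^*$. Hence $\omega=\theta-\theta^+\ge0$, and

$$\tau=r^+\sin\omega,\qquad\tilde r_0=r^+\cos\omega.\tag{7}$$

Also $r^+\le r+aV$ and $M^+\le(1+a)M\le1$.

*The time $t_2$ is finite.* Suppose not, and let $h_0=h(\theta(0))>0$. If $P\le h_0$, then $e\ge0$ and $V^+\ge V$. Otherwise $V\ge P>h_0$ and $V^+\ge2^{-L}h_0$. So $V$, and therefore $\mu$, stays bounded away from zero.

If $\theta>0$, equation (3) gives $\cot\theta^+-\cot\theta=\mu/y^+\ge\mu$. Thus $\theta(t)\to0$. Eventually $r^+\ge\mu$ and $e\ge\frac12$, because $P\le\frac14$. Then $v_1$ increases by at least a fixed amount at every step, which is a contradiction.

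*Growth before $t_1$.* The ratio $h/g$ tends to zero as $\theta\to\pi$, so $h\le Ag$ on $[\gamma,\pi)$ for some $A=A(\gamma)$. For $t<\min\{t_1,t_2\}$, equation (7) gives

$$aVh\le A\tau\le Ar^+\omega.$$

Let $\bar r(t)=\max\{\varepsilon,r(0),\dots,r(t)\}$. If $v_j\ge r$, then $v_j^+\le v_j+aVh\le v_j+Ar^+\omega$. If $v_j<r$, then $v_j^+\le(1+a)r$. By induction,

$$v_j(t)\le\big(1+a+A(\theta(0)-\theta(t))\big)\bar r(t),\qquad\text{so}\qquad M(t)\le(1+a+A\pi)\,\bar r(t).$$

Next, $r^+\le\tilde r_0+\tau\le r+(A+1)r^+\omega$. At steps with $(A+1)\omega\le\frac12$, this gives $r^+\le r\exp(2(A+1)\omega)$. There are at most $2\pi(A+1)$ other steps, and each multiplies $\bar r$ by at most $(1+a)(1+a+A\pi)$. Since the decrements $\omega$ sum to at most $\pi$, we obtain $M(t)\le C_\gamma\varepsilon$ for $t\le\min\{t_1,t_2\}$. In particular $t_1<t_2$.

*Balance after $t_1$.* For $t_1\le t<t_2$ we have $\frac12\le e\le1$. So all layers increase, and $0<E_{ij}\le aR^{L-2}<2$. By (4), $|\tilde r_i-\tilde r_j|\le|r_i-r_j|$. By (7), $0\le r^+-\tilde r_0\le M^+\omega^2$. The squares $\omega^2$ sum to at most $\gamma^2$, which gives the last claim. ∎

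### Proof of Lemma 3.5

For $L=2$, expanding both sides verifies

$$2-F(s)^2=(2-s^2)(1-as^2)^2+a(2-a)s^2 .$$

Since $a<2$, the function $\psi(s)=(2-s^2)^{-1/2}$ works.

Let $L\ge3$, and use the notation of (6). The condition $F_{\max}<z$, applied at $p=\frac35$, gives

$$(1+E_0)^L<\frac{5Z}3,\qquad E_0=E(\tfrac35)=\frac{2}{5(Z-1)}\Big(\frac3{5Z}\Big)^\beta.\tag{8}$$

*Step 1: $Z>\frac85$ for $L\in\{3,4\}$, and $Z>\frac95$ for $L\ge5$.* If $L\in\{3,4\}$ and $Z\le\frac85$, then $E_0\ge\frac23\sqrt{3/8}>0.4$. This contradicts (8), since $1.4^3>\frac83$.

If $L\ge5$ and $Z\le\frac95$, then $E_0\ge3^{-\beta}/2$. This exceeds $\frac14$ for $L=5$, exceeds $0.22$ for $L\in\{6,7\}$, and exceeds $\frac16$ for $L\ge8$. Each of $(5/4)^5$, $1.22^6$, and $(7/6)^8$ is greater than $3$, which again contradicts (8).

In particular $a<\frac53(5/8)^{1/3}<\frac32$. Since $p^{1/3}(1-p)<\frac12$ on $[0,1]$, we get $E<1$. Also $E>-1$ wherever $F>0$. This proves the last assertion of the lemma.

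*Step 2: a bound on the growth of $q$.* Let $\Lambda=(1+\max E)^{2L-2}$, so that $q(F(s))\le\Lambda q(s)$ on $(0,z)$. We claim that

$$\Lambda<\frac{Z}{(Z-1)(2-Z)}\qquad\text{whenever }Z<2.\tag{9}$$

We have $\max E=a\beta^\beta/(1+\beta)^{1+\beta}$ and $2L-2=L(1+\beta)$. Bernoulli's inequality gives $1+\max E\le(1+E_0)^{\max E/E_0}$. Together with (8), this yields

$$\Lambda<\Big(\frac{5Z}3\Big)^{\kappa},\qquad\kappa=\frac52\Big(\frac{5\beta}{3(1+\beta)}\Big)^\beta.$$

For $\beta=\frac13$ and $\beta=\frac12$, we have $\kappa<1.9$. The second derivative of $\log\kappa$ in $\beta$ is $1/(\beta(1+\beta)^2)>0$, and $\kappa=\frac{25}{12}$ at $\beta=1$. Hence $\kappa<2.1$ for all $L\ge5$.

Let $\bar\kappa$ be $1.9$ or $2.1$ in these two cases. The inequality $(5Z/3)^{\bar\kappa}<Z/((Z-1)(2-Z))$ holds at the lower bounds of Step 1, because

$$(8/3)^{1.9}<6.5<\tfrac{20}3,\qquad3^{2.1}<10.1<\tfrac{45}4 .$$

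It persists for larger $Z<2$, because the logarithm of the ratio of its right side to its left side has derivative

$$\frac1{2-Z}-\frac1{Z-1}-\frac{\bar\kappa-1}Z\ge\frac52-\frac53-\frac{11}{16}>0 .$$

This proves (9).

*Step 3: an expanding step is preceded by a stronger contraction.* Let $s\in I$, $q=q(s)$, and $q^+=q(F(s))$. We claim that

$$|1-q^+|\ge1\quad\Longrightarrow\quad|1-q|\,|1-q^+|<1.\tag{10}$$

The hypothesis means $q^+\ge2$. Since $q^+<q(z)=Z/(Z-1)$, it forces $Z<2$, and we have $q^+-1<1/(Z-1)$. Since $q(1)=a<\frac32$, it also forces $F(s)>1$. Hence $s<1$ and $q<\frac32$.

If $q>2-Z$, then $|1-q|<Z-1$, and (10) follows. Otherwise $q\le2-Z<\frac12$. The function $(1-q)(\Lambda q-1)$ is increasing on $[0,\frac12]$, so (9) gives

$$(1-q)(q^+-1)\le(Z-1)\big(\Lambda(2-Z)-1\big)<1 .$$

*Step 4: the weight.* By (10) and compactness, there is $\rho_0\in(0,1)$ such that

$$\min\Big\{|1-q^+|,\ \sqrt{|1-q|\,|1-q^+|}\Big\}\le\rho_0\quad\text{on }I.$$

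Put $\psi(s)=\max\{1,|1-q(s)|/\rho_0\}$. If $|1-q^+|\le\rho_0$, then $\psi(F(s))=1$, and the desired inequality follows from the definition of $\psi(s)$. Otherwise $|1-q|\,\psi(F(s))\le\rho_0\le\rho_0\psi(s)$. ∎

### Proof of Proposition 3.6

Every $\Theta\in\mathcal N_\zeta$ is within $C\zeta$ of $\Gamma(v_1)$. By continuity, for small $\zeta$ we have $\Theta^+\in\mathcal C$, $v_1^+\in I$, $\theta^+<\pi/2$, and $\tilde r_0\ge c$. Also $\lambda=1-q(v_1)+O(\zeta)$. Lemma 3.5 therefore gives

$$y^+\psi(v_1^+)\le\rho\,y\,\psi(v_1),\qquad\rho=\tfrac12(1+\rho_0).\tag{11}$$

On the tube we have $\tau=O(y)$, $e=1-P+O(y^2)$, and $r^+=\tilde r_0+O(y^2)$. We now construct a measure of imbalance $D\ge0$ such that

$$D^+\le\big(1-c(1-P)^2\big)D+Cy^2.\tag{12}$$

For $L\ge3$, let $D=\max_{i,j}|r_i^2-r_j^2|$. By (4), $\tilde r_i^2-\tilde r_j^2=(1-E_{ij}^2)(r_i^2-r_j^2)$. On $\Gamma(s)$ we have $E_{ij}=F(s)/s-1$, so Lemma 3.5 gives $ce^2\le E_{ij}^2<1$ on the tube. This proves (12).

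For $L=2$, the factor $|1-E_{01}^2|$ can exceed one. We use instead the level curves of a function that Liang and Montúfar (2025) used for scalar factorization. Put

$$\Phi_b(r,v)=r^2+v^2-brv-\frac4b+b .$$

Then $\Phi_2=(r-v)^2$. Since $I\subset(0,\sqrt2)$, the derivative $\partial_b\Phi_b=1-rv+4/b^2$ lies in $[c,C]$ for $b\in[1,2]$ and $(r,v)$ near $\{(s,s):s\in I\}$. So $\Phi_b(r,v)=0$ has a root $b(r,v)\le2$ near $2$, which depends smoothly on $(r,v)$. The quantity $D=2-b(r,v)$ is comparable to $(r-v)^2$.

Let $e_0=1-rv$ and $(\hat r,\hat v)=(r+ae_0v,\ v+ae_0r)$. Expansion gives, for every $b$,

$$\Phi_b(\hat r,\hat v)=(1-abe_0+a^2e_0^2)\,\Phi_b(r,v)-a(b-a)\Big(\frac4b-b\Big)e_0^2 .$$

At $b=b(r,v)$ the right side is at most $-cDe_0^2$, since $a<1.6$ and $b$ is near $2$. Hence $b(\hat r,\hat v)\ge b(r,v)+cDe_0^2$. The true update $(r^+,v^+)$ differs from $(\hat r,\hat v)$ by $O(y^2)$, which proves (12).

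Up to and including the first exit from $\mathcal N_\zeta$, (11) and (12) give

$$y(t)\le C\rho^ty(0),\qquad D(t)\le D(0)+Cy(0)^2.$$

For small $\zeta_0$, these bounds rule out an exit.

If $\sum_t(1-P(t))^2=\infty$, then (12) and the summability of $y(t)^2$ give $D(t)\to0$. Otherwise $P(t)\to1$, and by (4) each $r_i^2-r_j^2$ has summable increments. Positive numbers are determined by their product and the differences of their squares, so every $r_j(t)$ converges. The limit is a global minimum. ∎

### Proof of Theorem 3.7

By the proof of Theorem 3.3, the trajectory enters a tube to which Proposition 3.6 applies. Suppose it does not converge to a global minimum. Then it approaches $\Gamma(I)$, and $s_t=v_1(t)$ satisfies $s_{t+1}-F(s_t)\to0$. The limit set $\Omega\subset I$ of $(s_t)$ is compact, satisfies $F(\Omega)=\Omega$, and is not $\{1\}$.

Write $\min\Omega=F(s')$ and $\max\Omega=F(s'')$ with $s',s''\in\Omega$. The sign of $F(s)-s$ shows that $\min\Omega<1$ forces $s'>1$, and that $\max\Omega>1$ forces $s''<1$. Since $\Omega\ne\{1\}$, both hold:

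$$\min\Omega\le s''<1<s'\le\max\Omega\le F_{\max}.\tag{13}$$

*Part 1.* We argue as in Coppel (1955). By (13), there is $x\in[s'',1)$ with $F(x)=s'$, and then $F^2(x)\le x$. Since $F^2(s)>s$ for small $s$, the map $F$ has a positive orbit of period two. By Proposition 3.1, $K>1$. So for $K\le1$ every trajectory converges to a global minimum.

Along such a trajectory,

$$1-P^+=\Big(1-a\sum_jr_j^{-2}+o(1)\Big)(1-P)+O(y^2).$$

At the limit, $a\sum_jr_j^{-2}=2K+O(\zeta)$. This lies in $(0,2)$ when $K<1$ and $\zeta$ is small. Hence $\ell=\frac12(1-P)^2+P(1-h)$ decays geometrically.

*Part 2.* For $K>1$, at every global minimum $DG$ has an eigenvalue at most $1-2K<-1$. By Lemma A.2, almost no trajectory converges to a global minimum. The remaining trajectories have limit set $\Gamma(\Omega)$ with $\Omega\ne\{1\}$, so their loss does not tend to zero.

*Part 3.* For $L=2$, equation (5) gives $uv=1/K$ and $u^2-uv+v^2=1$. So $\{s_-,s_+\}$ is the only positive orbit of period two. Its multiplier is

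$$(1+K-3Ks_-^2)(1+K-3Ks_+^2)=9-2(1+K)^2 .$$

This lies in $[-1,1)$ for $1<K\le\sqrt5-1$, and is below $-1$ for larger $K$.

Let $1<K\le\sqrt5-1<\frac54$. Since $F(s)-1=(1-s)(Ks^2+Ks-1)$, we have $F>1$ on $[0.65,1)$. Also $F_{\max}^2=4(1+K)^3/(27K)\le1.35$, and $F$ decreases on $[1,\infty)$. Therefore, on $[0.65,1)$,

$$1>F^2(s)\ge\sqrt{1.35}\,\big(1-\tfrac54\cdot0.35\big)>0.65 .$$

Since $(F^2)'(1)>1$, the map $F^2$ sends $J=[0.65,1-\delta]$ into its interior for all small $\delta>0$. On $J$ it has the single critical point $s_c$ and the single fixed point $s_-$. By Lemma A.1 and (S2), $s_-$ attracts $J$ uniformly.

By (13), $0.65<\min\Omega<1$. So for small $\delta$ we have $s_t\in J$ at arbitrarily late times $t$. Since $s_{t+2}-F^2(s_t)\to0$, for one such $t$ the whole sequence $(s_{t+2n})_n$ stays in $J$. Its limit set is mapped onto itself by $F^2$, and therefore equals $\{s_-\}$. The other subsequence tends to $s_+$.

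*Part 4.* At $K=1$ there is no orbit of period two, so $F^2(s)>s$ on $(0,1)$. Then $s_c<F^2(s_c)<1$, and so $F^3(s_c)>1$. At $K=K_L^*$ we have $F^3(s_c)=0$. Hence $F^3(s_c)=1$ for some $K\in(1,K_L^*)$.

At this $K$, the point $s_c$ lands on the repelling fixed point $1$, and both endpoints of $[0,z]$ land on $0$. By Lemma A.1 and (S1), every periodic orbit of $F$ in $(0,z)$ has a multiplier of modulus greater than one. By part 2, outside a null set of initializations, any limiting periodic orbit of $G$ is the image under $\Gamma$ of such an orbit. Lemma A.2 completes the proof. ∎

## Appendix C. Proof for Section 4

We prove part 2 of Theorem 4.1. Throughout, $L\ge3$ and $F_{\max}>z$.

*Step 1: almost every $s\in(0,z)$ has an $F$-orbit that becomes negative.* Only countably many orbits hit $z$, and a point above $z$ has a negative image. So it suffices to show that the set $\mathcal S$ of points whose orbits stay in $(0,z)$ is null.

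The set $O=\{s\in(0,z):F(s)>z\}$ is a nonempty open interval. Each of the two components of $(0,z)\setminus\overline O$ is mapped diffeomorphically onto $(0,z)$. Hence each $s\in\mathcal S$ lies, for every $n$, in an interval that $F^n$ maps diffeomorphically onto $(0,z)$, with all intermediate images in $(0,z)$.

Points near $z$ are sent near $0$. Points near $0$ increase, by a factor of at most $1+a$ per step, until they leave a fixed neighborhood of $0$. So there is a compact interval $J$ with $O\subset J\subset(0,z)$ that every orbit in $\mathcal S$ visits infinitely often.

At a visiting time $n$, pull $O\subset J$ back along the orbit to intervals $O_n\subset J_n$ with $s\in J_n$. In the coordinate of Lemma A.1, (S3) gives $|O_n|\ge c|J_n|$. The intervals $O_n$ are disjoint from each other and from $\mathcal S$. Hence $|J_n|\to0$, and $s$ is not a density point of $\mathcal S$. So $\mathcal S$ is null.

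*Step 2: the trajectory arrives in a thin tube.* After discarding an event of arbitrarily small probability, we may assume that $\xi$ has bounded density and lies in a compact subset of $\mathcal C\cap\{0<\theta<\pi\}$. Constants may now depend on this set, the density bound, $d$, $L$, and $K$.

Apply Lemma 3.4 with $\gamma=\frac14$ and a small $R$. Since $h(\theta(t))\ge h(\theta(0))\ge c$ and $P\le R^L$, we have $e\ge c$ for $t<t_2$. All layers therefore increase and remain at least $c\varepsilon$. Combined with Lemma 3.4, this gives

$$\min_jr_j(t)\ge c_1M(t)\qquad(t\le t_2),\tag{14}$$

with $c_1$ independent of $R$ and $\varepsilon$. Thus $M^+-M\ge cM^{L-1}$. Since $2L-4\ge L-1$, it follows that

$$t_2\le C\varepsilon^{2-L},\qquad\sum_{t<t_2}M(t)^{2L-4}\le C.\tag{15}$$

For $t_1\le t<t_2$ we have $r^+-r\ge aV/2$, and $r^+\le\frac32r$ if $R$ is small. Equation (3) then gives

$$\frac1{y^+}\ge\frac1y-\frac{aV}{\pi r^2}\ge\frac1y-\Big(\frac1r-\frac1{r^+}\Big).$$

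Since $y(t_1)\le r(t_1)/4$, summing yields $y(t)\le\frac43y(t_1)$. So $y(t)\le C\varepsilon$ for all $t\le t_2$.

Consequently $\tau\le aVy/r\le C\varepsilon M^{L-2}$, and $\sum_{t<t_2}\tau^2\le C\varepsilon^2$ by (15). Since $0<E_{ij}<1$, equation (4) gives $|r_i^2-r_j^2|\le C\varepsilon^2$. For fixed $R$ and small $\varepsilon$, the point $\Theta(t_2)$ therefore satisfies

$$v_1\in[R/2,1],\qquad y\le C\varepsilon,\qquad|\mathbf w^\top\mathbf w^*-v_1|\le C\varepsilon^2,\qquad|v_j-v_1|\le C\varepsilon^2.\tag{16}$$

For a Borel set $N\subset\mathbb R$, the points that satisfy (16) and have $v_1\in N$ occupy volume at most $C|N|\,\varepsilon^{(d-1)+2(L-1)}$.

*Step 3: the arrival position has bounded density.* Wherever the layers are comparable as in (14), we have $\|\nabla\ell\|\le CM^{L-1}$ and $\|\nabla^2\ell\|\le CM^{L-2}$.

For small $R$, the map $G$ is injective on $\{\Theta\in\mathcal C:\min_jr_j\ge c_1M,\ M\le R\}$. Indeed, two points with the same image are within $CM^{L-1}$ of each other, where $M$ is the larger of their two values. The layers then remain comparable along the segment between them. So $\|a\nabla^2\ell\|\le\frac12$ on that segment, and the two points coincide.

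The function $VH(\mathbf w)$ is convex in $\mathbf w$ and linear in each $v_j$, so its Laplacian is nonnegative. By (1), $\operatorname{tr}\nabla^2\ell\le CM^{2L-2}$. Hence

$$\log\det DG\ge-a\operatorname{tr}\nabla^2\ell-C\|\nabla^2\ell\|^2\ge-CM^{2L-4}.$$

By (15), on the set of initializations with $t_2=t$, the map $G^t$ is injective and has Jacobian at least $c$. The density of $\Theta(0)$ is at most $C\varepsilon^{-(d+L-1)}$. A change of variables gives

$$\Pr\big(t_2=t,\ v_1(t_2)\in N\big)\le C\varepsilon^{-(d+L-1)}\,|N|\,\varepsilon^{(d-1)+2(L-1)}=C|N|\,\varepsilon^{L-2}.$$

Summing over $t\le C\varepsilon^{2-L}$, we obtain

$$\Pr\big(v_1(t_2)\in N\big)\le C|N|\qquad\text{for all small }\varepsilon.\tag{17}$$

*Step 4: the neuron dies.* Fix $\delta>0$. By Step 1, there are $n$ and a compact set $\mathcal E\subset[R/2,1]$ such that $|[R/2,1]\setminus\mathcal E|<\delta$, and the $F$-orbit of each $s\in\mathcal E$ is positive until it becomes negative, within $n$ steps. By (17), $v_1(t_2)\in\mathcal E$ except with probability $C\delta$.

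By (16), $\Theta(t_2)$ is within $C\varepsilon$ of $\Gamma(v_1(t_2))$. Since $G$ is continuous on $\mathcal C$ and $\mathcal E$ is compact, for small $\varepsilon$ gradient descent then reaches a point with $v_1<0$ within $n$ further steps.

Because $L\ge3$, the weight $v_1$ is followed by a ReLU. Hence $f_\Theta\equiv0$ in a neighborhood of that point, the gradient vanishes, and the neuron has died. Letting $\varepsilon\to0$, then $\delta\to0$, and finally letting the probability discarded in Step 2 tend to zero proves the theorem. ∎
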